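# Low-Regret Bidding Is PSPACE-Hard for Mobile-Promotion Platforms with Ordinary and Premium Campaigns

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mobile-promotion platform bids for impressions and allocates them to campaigns that arrive at random during seasons of $T$ periods. When all campaigns share one penalty and one set of locations, Feng et al. (2023) obtain the optimal $\Theta(\sqrt I)$ regret over $I$ seasons by repeatedly solving a dynamic program. We ask whether an efficient policy can offer a comparable guarantee when campaigns differ.

Fix any market with smooth, increasing, log-concave, efficiently computable win curves. Allow two classes of campaigns, with penalties above the minimum bid: *ordinary* campaigns, and *premium* campaigns that carry a higher penalty, accept only a subset of the locations, or both. Campaigns of $m$ types arrive independently across periods, with time-dependent probabilities. We prove that resolving a gap of $T/m^{15}$ in the optimal cost of a season is PSPACE-hard, even with known win curves and arbitrarily large campaigns. Hence, unless BPP = PSPACE, no polynomial-time policy guarantees regret $\mathrm{poly}(m,T)\,I^{1-\epsilon}$, or one-season regret $\mathrm{poly}(m)\,T^{1-\epsilon}$, for any $\epsilon>0$.

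The obstacle is computational. For unknown generalized linear win curves, a polynomial-space policy has regret $O((T+\sqrt{IT})\log(IT))$.

**Keywords:** *online advertising, regret minimization, stochastic dynamic programming, deadline scheduling, computational complexity*

## 1 Introduction

A mobile-promotion platform promises each advertiser a number of impressions within a time window and buys those impressions on an ad exchange. Aseri et al. (2018) formulated this procurement problem, and Feng et al. (2023) added learning. The problem has three components.

**The Demand Side:** Campaigns arrive at random. Each has a target, an end time, a set of acceptable locations, and a penalty for every impression that is not delivered.

**The Supply Side:** Impressions arrive at random from several locations. A location's *win curve* gives the probability of winning as a function of the bid.

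**The Allocation Component:** Each acquired impression goes to one campaign. If all campaigns have the same penalty and locations, it is optimal to serve the one that ends first. The main results of Feng et al. rest on this first-end-first-serve (FEFS) rule.

FEFS can fail when campaigns differ. For unequal penalties, Feng et al. bound regret only relative to a prescribed allocation rule (their Remark 5). Their experiments allow unequal penalties and location sets, and replace the dynamic program with a convex approximation. This leaves a basic question open: can a computationally efficient policy compete with the true optimum when campaigns differ?

**Overview of the Analysis:** We show that the backlog of campaigns can serve as a memory. Early in the season, the platform writes to this memory by choosing which class to serve. Later, rare arrivals make its cost depend on linear inequalities among the stored values. These inequalities encode an interactive proof, so operating the platform nearly optimally amounts to proving a quantified Boolean formula.

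### 1.1 Our Contributions

Our lower bounds hold for every fixed market and pair of classes satisfying Assumptions 1–3 below. Only the season length and the campaign-arrival distribution vary with the input.

- **The clairvoyant problem is PSPACE-hard to approximate** (Theorem 1). The gap is $T/m^{15}$, where $m$ counts campaign types. It stays proportional to $T$ as traffic and targets grow together.
- **Efficient policies cannot have low regret** (Theorem 2). Unless BPP = PSPACE, they cannot guarantee regret $\mathrm{poly}(m,T)I^{1-\epsilon}$ or one-season regret $\mathrm{poly}(m)T^{1-\epsilon}$. Unless MA = PSPACE, the latter guarantee is also impossible for policies of polynomial size, however long they take to find.
- **More computation restores the guarantees** (Theorems 3 and 4). For generalized linear win curves, polynomial space recovers the $\sqrt I$ rate up to a logarithm. For known curves and $T\gg m$, quasi-polynomial time achieves any fixed accuracy per period. These two results adapt known methods.

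The lower bounds cover the logit curves and the penalties 10 and 15 used in the experiments of Feng et al. They are worst-case statements over time-dependent arrival distributions. We do not settle the complexity of the one-class problem.

The closest hardness result is that of Papadimitriou et al. (2021) for online stochastic matching. We borrow their plan of recording decisions first and checking them later through rare arrivals. Their reduction uses indivisible resources, an arbitrary compatibility graph, and weights that grow with the instance. Here impressions are effectively divisible, compatibility is given by time intervals and two classes, and the penalties are fixed. Supply is also elastic, so the platform can relieve congestion by bidding more. Our main technical contribution is an encoding that works under all of these restrictions.

### 1.2 Other Related Work

Papadimitriou and Tsitsiklis (1999) prove intractability for queueing networks and restless bandits. Moseley et al. (2026) prove hardness for stochastic scheduling on parallel machines. Elffers and de Weerdt (2014) use choices between early and late deadlines to prove NP-hardness of deterministic scheduling with two job lengths.

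Dyer and Stougie (2006) prove PSPACE-hardness for multistage stochastic programs whose probabilities depend on the decisions. Hanasusanto et al. (2016) prove #P-hardness of solving two-stage programs to high accuracy. Our campaign arrivals are exogenous, and our accuracy is inverse polynomial. We obtain this accuracy from the interactive proofs of Lund et al. (1992) and Shamir (1992), in the form given by Shen (1992).

On the positive side, deterministic approximations lose $O(\sqrt T)$ in classical revenue management (Gallego and van Ryzin 1994). For convex multistage and packing problems, Zhang and Jaillet (2025) and Cetin et al. (2025) obtain loss $\epsilon T$ in time exponential in a power of $1/\epsilon$. Theorem 1 shows that time polynomial in the input and in $1/\epsilon$ is unattainable for our problem unless BPP = PSPACE.

## 2 Campaigns with Different Requirements

A *market* consists of locations $\mathcal L$, arrival probabilities $q_l>0$ with $\sum_lq_l\le1$, a bid interval $B=[b_0,b_1]$ with $0<b_0\le b_1$, and win curves $p_l:B\to(0,1]$.

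A *class* specifies a unit penalty and a set of acceptable locations. A *campaign type* specifies an arrival period, an end period, a target, and a class. An *instance* gives the season length $T$ and lists $m$ types with rational arrival probabilities. Types with the same arrival period are mutually exclusive. Campaign arrivals are independent across periods and of the supply.

Each period proceeds as follows.

1. The platform observes the arriving campaign, if any.
2. At most one impression arrives. It comes from location $l$ with probability $q_l$.
3. The platform abstains or bids some $b\in B$. It wins with probability $p_l(b)$ and then pays $b$.
4. An acquired impression is discarded or given to an ongoing, unfinished campaign that accepts $l$.

The cost is the sum of payments and penalties. Let $\mathrm{OPT}$ be the least expected cost of one season when the win curves are known. Over $I$ independent seasons,
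$$\mathrm{Regret}(\pi,I)=\mathbb E[\text{total cost under }\pi]-I\cdot\mathrm{OPT}.$$
Policies may randomize, and they know the campaign-arrival distribution.

### 2.1 Win Curves and Classes

**Assumption 1** *Each $p_l$ is log-concave and continuously differentiable, with $p_l'>0$. This is vacuous if $b_0=b_1$.*

**Assumption 2** *The numbers $q_l,b_0,b_1$ and the penalties are rational. For rational $b$, the value $p_l(b)$ can be computed to $k$ bits in time polynomial in $k$ and the length of $b$.*

**Assumption 3** *There are two distinct classes. Ordinary campaigns have penalty $e$ and accept all of $\mathcal L$. Premium campaigns have penalty $\bar e$ and accept a nonempty set $\bar{\mathcal L}\subseteq\mathcal L$. The penalties satisfy $b_0<e\le\bar e$.*

Constants in $O(\cdot)$ depend only on the market and the classes. Define
$$h_l(v)=\max\Big\{0,\ \max_{b\in B}p_l(b)(v-b)\Big\},\qquad H(v)=\sum_lq_lh_l(v).$$

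**Lemma 1** *Under Assumption 1, there are constants $\sigma,\Lambda>0$ with the following properties. For $v\ge b_0$, the function $p_l(b)(v-b)$ has a unique maximizer $\beta_l(v)$. The derivative $h_l'(v)=p_l(\beta_l(v))$ is $\Lambda$-Lipschitz on $[b_0,\infty)$. Moreover, $\beta_l(v)=b_0$ for $v\le b_0+\sigma$.*

The proofs of Lemmas 1–3 are in the appendices. We use three supply rates:
$$\rho_0=\sum_{l\in\mathcal L}q_lp_l(b_0),\qquad \bar\rho_0=\sum_{l\in\bar{\mathcal L}}q_lp_l(b_0),\qquad \rho=H'(e)\ge\rho_0 .$$

**Remark 1:** Feng et al. also assume that optimal bids are interior. We do not, and our instances use the minimum bid. In a fixed market, interiority cannot hold for all season lengths. If one impression is outstanding, its end time is distant, and no campaigns remain to arrive, then its marginal cost is close to $b_0$. Lemma 1 then makes $b_0$ the optimal bid. ■

### 2.2 A Bound on the Cost Under Any Policy

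We use a standard Lagrangian bound. Fix the history up to some period and condition on all later campaign arrivals. Give each outstanding or future campaign $j$, with remaining target $W_j$ and penalty $e_j$, a price $u_j\in[0,e_j]$. Give each later period $t$ and location $l$ a price $v_{t,l}\ge b_0$.

The prices are *feasible* if $v_{t,l}\ge u_j$ whenever campaign $j$ accepts location $l$ in period $t$. Their *value* is
$$\mathcal V=\sum_ju_jW_j-\sum_{t,l}q_lh_l(v_{t,l}).$$

A policy *follows* the prices if two conditions hold. It bids $\beta_l(v_{t,l})$, except that it may abstain when $v_{t,l}=b_0$. It also gives every win to a campaign of price $v_{t,l}$ or discards it.

**Lemma 2** *For feasible prices, every policy has expected remaining cost at least $\mathcal V$. A policy that follows the prices has expected remaining cost at most*
$$\mathcal V+\sum_j(e_j-u_j)\,\mathbb E[U_j]+\big(\max_{t,l}v_{t,l}\big)\,\mathbb E[\text{number of discards}],\tag{1}$$
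*where $U_j$ is the unmet target of campaign $j$.*

## 3 Analysis of the Clairvoyant Problem

**Theorem 1** *Fix a market and two classes satisfying Assumptions 1–3. Given a quantified Boolean formula $\Phi$ and an integer $K$, one can construct an instance and a rational number $C$, in time polynomial in $|\Phi|$ and $K$, such that:*

*(i) The number $m$ of types is polynomial in $|\Phi|$ and independent of $K$. The season length and all targets are at least $K$.*

*(ii) If $\Phi$ is true, then $\mathrm{OPT}\le C$.*

*(iii) If $\Phi$ is false, then $\mathrm{OPT}\ge C+T/m^{15}$.*

The idea is as follows. The platform repeatedly has enough cheap supply to finish one of two campaigns: an ordinary one that ends earlier or a premium one that ends later. We tune future congestion so that, to first order, it is indifferent between them.

The tie is broken by rare campaigns that almost fill a future time window. If the backlog due in that window is too small, the platform cannot use all the supply worth buying there. Its cost then exceeds the linear estimate. Each rare campaign therefore enforces one inequality among the earlier choices.

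### 3.1 An Intermediate Problem

A *window program* has variables $x_1,\dots,x_n$, determined in that order. Each position is of one of three kinds:

- at a *blank* position, $x_i=0$;
- at a *coin* position, $x_i$ is an independent fair bit;
- at a *free* position, a possibly randomized rule chooses $x_i\in[0,1]$ without seeing later coins.

Positions $1$, $2$, and $n$ are blank. Put $x_{n+1}=0$ and $S_k=x_k+x_{k+1}$. The program lists at most $n$ constraints, with repetitions allowed:
$$S_k\ge S_{k'}+c,\qquad 1\le k'<k\le n,\quad c\in\{-1,0,1\}.$$
Let $\mathrm{Viol}(x)$ be the sum of $(S_{k'}+c-S_k)^+$ over this list.

**Lemma 3** *From $\Phi$ one can construct, in polynomial time, a window program with the following property. If $\Phi$ is true, some rule with values in $\{0,1\}$ always has $\mathrm{Viol}(x)=0$. If $\Phi$ is false, every rule has $\mathbb E[\mathrm{Viol}(x)]\ge1/2$.*

Fix this program. By appending blanks and increasing $K$, assume that $n$ exceeds a sufficiently large constant and that $K\ge n^{30}$.

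### 3.2 The Instance

Write $\langle y\rangle$ for an integer in $[y,y+2]$. The season has a *writing phase* followed by a *reading phase*.

The writing phase consists of blocks $1,\dots,n$. Block $i$ has length $s_i=\langle K/\bar\rho_0\rangle$ if position $i$ is free, and $s_i=1$ otherwise. Let $t_{n+1}=\sum_is_i$.

The reading phase consists of $n$ segments of length $\tau=GnK$, where the constant $G$ is chosen below. They end at the times $t_k=t_{k+1}+\tau$. Thus the indices run backward in time:
$$t_{n+1}<t_n<\dots<t_1=T,\qquad T=\Theta(n^2K).$$

**Stored campaigns.** An ordinary campaign of block $i$ ends at $t_i$. A premium campaign of block $i$ ends at $t_{i-2}$. The arrivals are as follows.

| Position $i$ | Arrivals in block $i$ |
|---|---|
| Blank | An ordinary campaign with target $K$. |
| Coin | One campaign with target $K$. It is premium ($x_i=1$) or ordinary ($x_i=0$), each with probability $1/2$. |
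| Free | An ordinary campaign with target $\langle\rho_0s_i\rangle$ in the first period, and a premium campaign with target $K$ in the second. |

The targets of block $i$ total $K+\rho_0s_i+O(1)$. Their sum $Z$ over all blocks satisfies $nK\le Z=O(nK)$. Choose the integer $G$ so that
$$q_lp_l(b_0)\,\tau\ge2Z\quad\text{for every }l.\tag{2}$$

**Surges.** In period $t_{n+1}+1$, at most one campaign with target $T$ arrives. We call it a *surge*. For $a=1,\dots,n$, it is ordinary and ends at $t_a$ with probability $\omega_a$. It is premium and ends at $T$ with probability $\alpha$. If no surge arrives, we set $a=n+1$.

**Tests.** Each constraint $(k,k',c)$ has an ordinary campaign, called a *test*. It arrives in period $t_k+1$ with probability $\eta$, ends at $t_{k'}$, and has target
$$\big\langle\rho\tau(k-k')-K(k-k'+c)\big\rangle.\tag{3}$$
By (2), this target lies in $[K,T]$.

The number of types satisfies $n\le m\le4n+1$. We use the parameters
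$$w=c_1n^{-1},\qquad \delta=c_2n^{-3},\qquad \eta=c_3n^{-8},\qquad g=w\eta\delta K/64,$$
where $c_1,c_2,c_3$ are small positive rational constants, chosen in that order. The probabilities $\omega_a$ and $\alpha$ are set next.

### 3.3 Prices for the Reading Phase

A *scenario* specifies the surge and the first test to arrive, if any. All later tests receive price $0$.

**Ordinary surge or no surge.** Call the first test $(k,k',c)$ *attached* if $k'<a\le k$, and *detached* if $a>k$. An attached test prolongs the congestion caused by the surge. Put $\kappa=k'$ if the first test is attached, and $\kappa=a$ otherwise.

- All periods up to $t_\kappa$ have price $e$. So do the surge, the stored campaigns that end by $t_\kappa$, and the first test unless it is detached.
- Stored campaigns that end after $t_\kappa$ have price $b_0$.
- A detached first test, with target $W$ and a window of $d$ periods, has a price
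$$u^*\in\arg\max_{u\in[b_0,e]}\{uW-dH(u)\}.\tag{4}$$
The periods in its window also have price $u^*$.
- All other periods have price $b_0$.

**Premium surge.** Premium campaigns have price $\bar e$, as do the locations in $\bar{\mathcal L}$ in every period. There are two cases.

- If $\bar{\mathcal L}=\mathcal L$, the stored ordinary campaigns and the first test have price $e':=e$.
- Otherwise, the stored ordinary campaigns have price $e':=b_0$. The first test and the locations outside $\bar{\mathcal L}$ are priced as if there were no surge, with $H$ in (4) summed over those locations only.

All these prices are feasible. Assumption 3 gives $e'<\bar e$ in both cases.

We now choose the surge probabilities. Let $P(a,k)$ be the probability that $\kappa=k$, given an ordinary surge with index $a$. Then $P(a,k)=0$ for $k>a$, $P(a,a)\ge1-n\eta$, and $P(a,k)\le n\eta$ for $k<a$. Solve the triangular system
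$$\sum_{a=k}^n\omega_aP(a,k)=w,\qquad k=n,n-1,\dots,1.$$
Since $n^2\eta\le1/4$, downward induction gives $w/2\le\omega_a\le2w$. Set
$$\mu=w(e-b_0),\qquad \alpha=\frac{2\mu}{\bar e-e'},\qquad \lambda_i=b_0+i\mu+\alpha(e'-b_0).$$
Choose $c_1$ so that $\alpha+2nw\le1$ and $\lambda_n+\mu\le b_0+\sigma$.

Outside the premium-surge scenarios, the event $\kappa\le i$ has probability $iw$. So the ordinary campaign of block $i$ has expected price $\lambda_i$. Its premium campaign has the same expected price:
$$b_0+(i-2)\mu+\alpha(\bar e-b_0)=\lambda_i .$$

Let $z_i$ be the outstanding target of block $i$ at the end of the writing phase, and let $\bar z_i$ be its premium part. The scenario is independent of the writing phase. Hence
$$\mathbb E[\mathcal V\mid\text{writing phase}]=\sum_i\lambda_iz_i+C_1,\tag{5}$$
where $C_1$ does not depend on the policy or on the writing phase. Define
$$C_0=b_0\rho_0\sum_is_i+K\sum_i\lambda_i+C_1.$$

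Finally, we relate the backlog to the constraints. The stored demand due by $t_k$ is
$$Y_k=\sum_{i\ge k}z_i-\bar z_k-\bar z_{k+1},\qquad \bar z_{n+1}=0.$$
For a test $j=(k,k',c)$ with target $W_j$, define the spare supply in its window by
$$\Delta_j=\rho\tau(k-k')-W_j-(Y_{k'}-Y_k).$$
For any assignment $x$, substituting (3) gives
$$\Delta_j=K(S_{k'}+c-S_k)+O\Big(1+\sum_i\big(|z_i-K|+|\bar z_i-Kx_i|\big)\Big).\tag{6}$$

### 3.4 Lower Bound on the Cost Under Any Policy

**Lemma 4** *If $\Phi$ is false, then $\mathrm{OPT}\ge C_0+4g-O(n\sqrt K)$.*

**Proof of Lemma 4:** Fix a policy. Let $N_i$ count its wins in block $i$. Let $J$ count the wins of the writing phase that are not given to a campaign of the current block. Set
$$D=J+\sum_i|N_i-\rho_0s_i|.$$

*The writing phase.* Suppose that the policy plans bids $(b_l)$ in a period of block $i$, with an abstention counted as win probability zero. Its probability of a win is $y=\sum_lq_lp_l(b_l)$.

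Both $\lambda_i+\mu$ and $\lambda_i-\mu$ lie in $[b_0,b_0+\sigma]$. By Lemma 1,
$$\sum_lq_lp_l(b_l)(\lambda_i\pm\mu-b_l)\le H(\lambda_i\pm\mu)=\rho_0(\lambda_i\pm\mu-b_0).$$
Taking the better sign yields
$$\sum_lq_lp_l(b_l)(b_l-\lambda_i)\ge-\rho_0(\lambda_i-b_0)+\mu|y-\rho_0|.\tag{7}$$

A win given to the current block $i$ lowers $\sum_r\lambda_rz_r$ by $\lambda_i$. Any other win lowers it by at most $\lambda_i-\mu$. Also, $N_i$ minus the sum of the conditional win probabilities in block $i$ has mean zero and variance at most $s_i$. Summing (7) therefore gives
$$\mathbb E\Big[\text{writing cost}+\sum_i\lambda_iz_i\Big]\ge C_0-C_1+\mu\,\mathbb E[D]-O(n\sqrt K).\tag{8}$$

For each free position $i$, let $Kx_i$ be the outstanding target of block $i$'s premium campaign at the end of that block. This quantity does not depend on later coins. It therefore defines a randomized rule for the window program, and $\mathbb E[\mathrm{Viol}(x)]\ge1/2$.

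Moreover, $\sum_i(|z_i-K|+|\bar z_i-Kx_i|)\le3D+O(n)$. By (6),
$$\mathbb E\Big[\sum_j\Delta_j^+\Big]\ge K/2-O\big(n\,\mathbb E[D]+n^2\big).\tag{9}$$

*The reading phase.* Consider the scenario in which the first test is $j=(k,k',c)$ and the surge is ordinary with $a=k$. Test $j$ is first with probability between $\eta/2$ and $\eta$. So this scenario has probability between $w\eta/4$ and $2w\eta$.

If $\Delta_j>0$, lower the following prices from $e$ to $e-\delta$: those of test $j$, of the periods in $(t_k,t_{k'}]$, and of the stored campaigns ending in that window.

The prices remain feasible. The surge has ended by $t_k$, and stored campaigns ending after $t_{k'}$ have price $b_0\le e-\delta$. Lemma 1 gives
$$H(e)-H(e-\delta)\ge\rho\delta-\Lambda\delta^2/2.$$
Thus, whatever the sign of $\Delta_j$, this scenario has feasible prices of value at least
$$\mathcal V+\delta\Delta_j^+-\Lambda\delta^2T/2.$$

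Apply Lemma 2 in every scenario. By (5), (8), and (9), the expected total cost is at least
$$C_0+\mu\,\mathbb E[D]+\frac{w\eta\delta}{4}\Big(\frac K2-O\big(n\,\mathbb E[D]+n^2\big)\Big)-nw\eta\Lambda\delta^2T-O(n\sqrt K).$$
The total coefficient of $\mathbb E[D]$ is nonnegative for large $n$. Choose $c_2$ so that $n\Lambda\delta T\le K/16$. The bound is then at least $C_0+w\eta\delta K/16-O(n\sqrt K)$, as claimed. ■

### 3.5 Upper Bound on the Optimal Cost

**Lemma 5** *If $\Phi$ is true, then $\mathrm{OPT}\le C_0+en^2\eta^2T+O(n\sqrt K)$.*

**Proof of Lemma 5:** Take a $\{0,1\}$-valued rule with no violation.

*The writing phase.* Abstain in the one-period blocks. In a free block, bid $b_0$ at every location. If $x_i=0$, give wins from $\bar{\mathcal L}$ to the block's premium campaign. Give all other wins to its ordinary campaign. Discard a win if its intended campaign is finished.

The win counts are binomial with variance $O(K)$, so
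$$\mathbb E\big[|z_i-K|+|\bar z_i-Kx_i|\big]=O(\sqrt K).$$
By (5) and (6),
$$\mathbb E[\text{writing cost}+\mathcal V]=C_0+O(n\sqrt K),\qquad \mathbb E[\Delta_j^+]=O(n\sqrt K).\tag{10}$$

*The reading phase.* With an ordinary surge or no surge, proceed in the following stages, skipping any that are empty.

1. Until $t_a$, bid $\beta_l(e)$. Give each win to an eligible unfinished stored campaign that ends in this stage, if there is one. Otherwise give it to the surge.
2. If the first test is attached, do the same during $(t_a,t_\kappa]$, with the test in place of the surge. Discard wins that cannot be used in this way.
3. If $\kappa\ge2$, use $(t_\kappa,t_{\kappa-1}]$ to finish the remaining stored campaigns. Bid $b_0$ whenever one of them can use the impression.
4. If the first test is detached, serve it during its window with bids $\beta_l(u^*)$. Once it is finished, abstain if $u^*=b_0$. Otherwise keep bidding and discard.

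Abstain in all other periods, and ignore all later tests.

This policy is non-anticipating. At the start of period $t_a+1$, the platform knows whether the first test is attached. A detached test starts only after stage 3 has ended. The policy also follows the prices of Section 3.3, so it remains to bound the last two terms of (1).

*Stored campaigns.* Fix a location in $\bar{\mathcal L}$. By (2) and Chebyshev's inequality, bidding there throughout a segment yields at least $Z$ wins with probability $1-O(1/\tau)$. With this probability, each of stages 1–3 finishes its stored campaigns within its first segment, and hence on time. The complementary event contributes $O(T/\tau)=O(n)$ to (1).

*Stages 1 and 2.* The surge and a first test that is not detached are priced at their penalty, so their shortfalls contribute nothing. The surge is never finished, so stage 1 has no discards.

Suppose that stage 2 finishes its stored campaigns. Its discards then equal the positive part of its wins minus its load, where the load is the test's target plus the stored demand due in that stage. The wins have mean $\rho\tau(a-k')$ and variance at most $T$. If $a<k$, then (2) and (3) show that the test's target alone exceeds this mean. If $a=k$, the mean minus the load is $\Delta_j$. By (10), the expected number of discards is $O(\sqrt T+n\sqrt K)=O(n\sqrt K)$.

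*Stage 4.* The optimality conditions for (4) give $W\le dH'(u^*)$ if $u^*<e$, and $W\ge dH'(u^*)$ if $u^*>b_0$. Bidding throughout the window yields a binomial number of wins with mean $dH'(u^*)$. So the shortfall and discard terms are both $O(\sqrt T)$.

*Premium surge.* At locations in $\bar{\mathcal L}$, bid $\beta_l(\bar e)$ and give every win to the surge. Premium campaigns are priced at their penalty and contribute nothing. If $\bar{\mathcal L}=\mathcal L$, the same holds for the stored ordinary campaigns and the first test. Otherwise, serve those campaigns from the remaining locations by stages 3 and 4, with $\kappa=n+1$. The preceding estimates apply because (2) holds at every location.

*Later tests.* The expected number of tests after the first is at most $(n\eta)^2$. Each contributes at most $eT$.

Adding these contributions to (10) proves the lemma. ■

**Proof of Theorem 1:** We have $g=c_1c_2c_3Kn^{-12}/64$, whereas $en^2\eta^2T=O(c_3^2Kn^{-12})$. Choose $c_3$ so that the latter is at most $g/2$.

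Since $K\ge n^{30}$, we have $n\sqrt K\le Kn^{-14}$. For large $n$, the error terms in Lemmas 4 and 5 are therefore at most $g/2$. Thus $\mathrm{OPT}\le C_0+g$ if $\Phi$ is true, and $\mathrm{OPT}\ge C_0+3g$ if $\Phi$ is false.

The scenario probabilities are rational and can be computed exactly in polynomial time. Grid search evaluates each $h_l$ and the maximum in (4) to accuracy $1/\mathrm{poly}(T)$. By Lemma 1, finite differences do the same for $\rho$. We can therefore construct the instance, and a rational $C\in[C_0+g,C_0+2g]$, in time polynomial in $n$ and $K$.

Finally, $g=\Theta(Tn^{-14})$, which is at least $T/m^{15}$ for large $n$. ■

**Remark 2 (Deadline Scheduling):** Take one location and $b_0=b_1$. The model becomes a single randomly available server that processes batches of unit jobs with deadlines. With one job weight, serving the earliest deadline is optimal. By Theorem 1, two distinct fixed positive rational weights make the problem PSPACE-hard to approximate to inverse-polynomial accuracy. ■

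## 4 Consequences for Learning

### 4.1 Lower Bounds on the Regret Under Any Efficient Policy

Call a policy *efficient* if it is a randomized algorithm whose time per period is polynomial in $T$, $I$, and the length of the instance. It may know the true win curves.

Recall that BPP is randomized polynomial time, and that MA consists of the problems with short proofs checkable in randomized polynomial time. Equality of either class with PSPACE would collapse the polynomial hierarchy.

**Theorem 2** *Fix a market and two classes satisfying Assumptions 1–3, and constants $A,\epsilon>0$.*

*(i) If an efficient policy has $\mathrm{Regret}(\pi,I)\le A(mT)^AI^{1-\epsilon}$ for all instances and all $I$, then BPP = PSPACE.*

*(ii) If an efficient policy has $\mathrm{Regret}(\pi,1)\le Am^AT^{1-\epsilon}$ for all instances, then BPP = PSPACE.*

*(iii) Suppose that every instance has a policy satisfying the bound in (ii) and given by a randomized Boolean circuit of size polynomial in $T$ and the length of the instance. Then MA = PSPACE.*

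**Proof of Theorem 2:** Apply Theorem 1 and write $\Gamma=T/m^{15}$. For (i), take $K=1$ and a polynomially large $I$ with $A(mT)^AI^{-\epsilon}\le\Gamma/4$. For (ii) and (iii), take $I=1$ and a polynomially large $K$ with $K^\epsilon\ge4Am^{A+15}$.

If $\Phi$ is true, the policy's expected average cost per season is at most $C+\Gamma/4$. If $\Phi$ is false, every policy has expected average cost at least $C+\Gamma$.

By Assumption 2, we can simulate the market with negligible error. Costs are polynomially bounded, so Hoeffding's inequality separates the two cases using polynomially many runs. Deciding $\Phi$ is PSPACE-complete, which proves (i) and (ii).

For (iii), the circuit serves as the proof. The verifier simulates it and treats illegal actions as abstentions. This way of ruling out short policies follows Papadimitriou and Tsitsiklis (1987). ■

Part (iii) covers bid-price tables, index rules, and neural networks of polynomial size and precision, regardless of how they are trained.

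### 4.2 Upper Bounds on the Regret with More Computation

In this subsection, campaigns may have arbitrary location sets and arbitrary rational penalties up to a constant $e^{\max}$.

**Assumption 4** *The win curves are $p_l(b)=F(\theta_{l,1}+\theta_{l,2}b)$, with each $\theta_l$ unknown in a known rational box $\Theta$. On the relevant range, $F$ takes values in $[0,1]$, is computable in polynomial time, and has derivative between two positive constants. The numbers $q_l,b_0,b_1$ are known and rational.*

This covers the linear, exponential, and logit examples of Feng et al.

**Theorem 3** *Under Assumption 4, for $IT\ge2$, there is a policy that uses space polynomial in $I$, $T$, and the length of the instance, and satisfies*
$$\mathrm{Regret}(\pi,I)=O\big((T+\sqrt{IT})\log(IT)\big).$$
*The constant depends only on $|\mathcal L|$, $B$, $F$, $\Theta$, and $e^{\max}$.*

**Corollary 1** *Suppose that Assumptions 3 and 4 hold, and that some parameters in $\Theta$ give a market satisfying Assumptions 1 and 2. An efficient policy with regret $\mathrm{poly}(m,T)\sqrt I\log(2I)$, for all instances and parameters, exists if and only if BPP = PSPACE.*

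**Proof of Corollary 1:** Necessity is Theorem 2(i). If BPP = PSPACE, each decision of the policy in Theorem 3 can be computed in randomized polynomial time with exponentially small error. ■

The next result concerns coarser accuracy than that of Theorem 1.

**Theorem 4** *Suppose that the win curves are known and satisfy Assumptions 1 and 2. For $m\ge2$ and $\epsilon\in(0,1)$, some policy has one-season regret $O(\epsilon T+\sqrt{mT})$ and uses $m^{O(\epsilon^{-2}\log(m/\epsilon))}\mathrm{poly}(T)$ arithmetic operations.*

Theorems 3 and 4 are proved in Appendix C.

## 5 Concluding Remarks

Adding a premium class leaves the statistical rate of $\sqrt I$ intact, up to a logarithm, for generalized linear win curves. It also turns the allocation decision, which FEFS solves for one class, into a PSPACE-hard problem. Large volumes do not remove the difficulty, because they average out the randomness of impressions but not that of campaigns.

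Unless BPP = PSPACE, an efficient policy with a polynomial regret guarantee must therefore use a weaker benchmark, such as a fixed allocation rule, or restrict the campaign arrivals. Our construction uses time-dependent arrival probabilities and deeply nested campaign windows. It leaves open the case of stationary arrivals and the case in which campaigns end in their order of arrival. The complexity of bidding with a single class also remains open.

## Appendix A Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** The case $b_0=b_1$ is immediate. Otherwise, put $\psi_l(b)=b+p_l(b)/p_l'(b)$. The derivative of $p_l(b)(v-b)$ in $b$ is $p_l'(b)(v-\psi_l(b))$.

By log-concavity, $p_l/p_l'$ is nondecreasing. So $\psi_l(b')-\psi_l(b)\ge b'-b$ whenever $b'\ge b$. The maximizer is therefore unique and 1-Lipschitz in $v$. It equals $b_0$ when $v\le\psi_l(b_0)$, and $\psi_l(b_0)>b_0$.

For $v\ge b_0$ the maximum is nonnegative, and the envelope theorem gives $h_l'(v)=p_l(\beta_l(v))$. Take $\Lambda=\max_{l,b}p_l'(b)$. ■

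**Proof of Lemma 2:** Assign price zero to discards. On every sample path, the remaining cost equals
$$\sum_ju_jW_j+\sum_j(e_j-u_j)U_j-\sum_{\text{wins}}(\text{price of the recipient}-\text{bid}).$$
Conditioning on campaign arrivals does not change the supply process. By feasibility, the pair $(t,l)$ contributes at most $q_lh_l(v_{t,l})$ in expectation to the last sum. This proves the lower bound.

For a policy that follows the prices, the contribution would be exactly $q_lh_l(v_{t,l})$ if each discard were credited with $v_{t,l}$. This gives (1). ■

## Appendix B Proof of Lemma 3

We first write Shen's (1992) protocol as a game on a graph of polynomial size.

A *token game* is an ordered list of fair coins and nodes. There is a source node, a winning sink, and a losing sink. Every node other than a sink has two edges to later nodes. At a *switch* node, the token takes the edge selected by a specified earlier coin. At a *choice* node, a player selects the edge, knowing only the coins listed earlier.

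**Lemma A.1** *From $\Phi$ one can construct, in polynomial time, a token game with the following property. If $\Phi$ is true, some deterministic strategy always wins. If $\Phi$ is false, every randomized strategy loses with probability at least $1/2$.*

**Proof of Lemma A.1:** Take $\Phi$ in prenex conjunctive normal form, with at most three literals per clause. We may assume that each variable occurs at most five times. To arrange this, replace its occurrences by fresh innermost existential variables, linked to it by a chain of equivalences.

Let the variables be $X_1,\dots,X_\nu$, and put $R=\nu(\nu+1)$. Work in a field whose size $Q$ is a power of two with $10R\le Q<20R$. A uniform field element then consists of $\log_2Q$ coins.

Represent literals by $X_i$ and $1-X_i$, and set
$$P_R=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }y}(1-y)\Big).$$
Remove the quantifiers from the inside out, linearizing all $\nu$ variables before each removal. This gives polynomials $P_{R-1},\dots,P_0$. Step $j$ acts on one variable $i=i(j)$ and has the form
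$$P_{j-1}(X)=\mathrm{Op}_j\big(P_j|_{X_i=0},\ P_j|_{X_i=1},\ X_i\big).$$
Here $\mathrm{Op}_j(y,y',x)$ equals $(1-x)y+xy'$ for linearization, $yy'$ for a universal quantifier, and $1-(1-y)(1-y')$ for an existential quantifier. Every $P_j$ has degree at most five in each variable. The polynomial $P_0$ is the constant truth value of $\Phi$.

Let $r_1,\dots,r_R$ be independent uniform field elements. Put $\xi^0=0$, and obtain the vector $\xi^j$ from $\xi^{j-1}$ by replacing coordinate $i(j)$ with $r_j$. The token carries a claimed value of $P_j(\xi^j)$, initially $1$. Round $j$ has three steps.

1. Switch nodes read $\xi^{j-1}_{i(j)}$, which is zero or an earlier random element.
2. Choice nodes select a univariate polynomial $f$ of degree at most five such that $\mathrm{Op}_j(f(0),f(1),\xi^{j-1}_{i(j)})$ equals the claim. Such an $f$ exists for each of the three operations.
3. The coins of $r_j$ are listed, and switch nodes read them. The new claim is $f(r_j)$.

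After round $R$, switch nodes evaluate $P_R(\xi^R)$ one clause at a time, keeping the claim and a running product. The token wins if the two agree.

Each node records a position in this procedure and a constant number of field elements. Multiway steps are implemented by binary trees. So the game has polynomial size.

If $\Phi$ is true, the player wins by always choosing the true restriction of $P_j$ to coordinate $i(j)$ at $\xi^{j-1}$. If the current claim is false, every permitted $f$ differs from that restriction. The new claim is then true with probability at most $5/Q$. Hence, if $\Phi$ is false, the player wins with probability at most $5R/Q\le1/2$. ■

**Proof of Lemma 3:** Delete the nodes that have no path from the source. Start the program with two blanks. Then append *cells*, each consisting of two positions followed by a blank.

For a cell $(x_i,x_{i+1})$, the quantities $x_i$, $x_i+x_{i+1}$, and $x_{i+1}$ are $S_{i-1}$, $S_i$, and $S_{i+1}$. Also, $S_1=S_n=0$. All the inequalities below therefore have the required form.

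Process the game in list order. Every position is free unless it holds a coin. Each edge $\gamma$ receives an expression $y_\gamma$. The source has one artificial incoming edge, with $y_\gamma=1$.

- **Coin $r$.** Append a cell $(r,\bar r)$. Impose $r+\bar r\ge1$ once for each switch node that reads $r$, and charge that copy to the switch.
- **Any node $u$, with incoming edges $\gamma_1,\dots,\gamma_d$.** Append cells $(a_j,a_j')$ for $j=1,\dots,d$. Impose $a_j'\ge y_{\gamma_j}$, and $a_j\ge a_{j-1}+a_{j-1}'$ for $j\ge2$. Put $y_u=a_d+a_d'$. Then continue according to the kind of node.
- **Choice node.** Append a cell $(f,f')$ and impose $f+f'\ge y_u$. The outgoing expressions are $f$ and $f'$.
- **Switch node reading $r$.** For each outgoing edge, append a cell $(f,f')$ and impose $f\ge y_u$. Impose $f'\ge r$ on the edge taken when $r=1$, and $f'\ge\bar r$ on the other. The edge's expression is $f+f'-1$.
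- **Losing sink.** Impose $0\ge y_u$, using $S_n$ on the left.

Append blanks until $n$ is at least the number of constraints.

Suppose that $\Phi$ is true, and play a winning strategy. Set $\bar r=1-r$. Let $a_j'$ indicate that the token uses $\gamma_j$, and let $a_j$ be the sum of the preceding indicators. At a choice node, let $f$ and $f'$ indicate use of the two outgoing edges. At a switch, set $f=y_u$ and set $f'$ to the relevant one of $r$ and $\bar r$. These values are binary, depend only on earlier coins, and satisfy every constraint.

Now suppose that $\Phi$ is false, and fix any rule. Define a strategy that selects edges at each choice node with probabilities proportional to $(f,f')$, and arbitrarily if both are zero. This strategy uses no later coins.

Condition on all coins and on the rule's own randomness. Let $M_u$ and $M_\gamma$ be the probabilities that the token visits node $u$ and edge $\gamma$. Define the deficit of an edge by
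$$d_\gamma=(M_\gamma-y_\gamma^+)^+.$$

Since $a_j'\ge0$, the constraints on the incoming cells show that $(M_u-y_u)^+$ is at most the sum of the incoming deficits plus the violations of those constraints.

At a choice node, the outgoing deficits sum to $(M_u-f-f')^+$. At a switch, the edge not selected has deficit zero. The selected edge has probability $M_u$, and its expression is at least $y_u$ minus the switch's remaining violations. In both cases,
$$\sum_{\gamma\text{ out of }u}d_\gamma\le\sum_{\gamma\text{ into }u}d_\gamma+\mathrm{Viol}_u,$$
where $\mathrm{Viol}_u$ is the total violation charged to $u$. At the losing sink, the same inequality holds with $M_u$ on the left.

The artificial source edge has deficit zero. Summing over nodes therefore bounds the conditional probability of losing by $\mathrm{Viol}(x)$. Lemma A.1 gives $\mathbb E[\mathrm{Viol}(x)]\ge1/2$. ■

## Appendix C Proofs of Theorems 3 and 4

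**Proof of Theorem 3:** We use optimism for generalized linear models, as in Filippi et al. (2010). Put $N=IT$ and $\phi(b)=(1,b)^\top$. At the start of a season, define
$$A_l=\mathrm{Id}+\sum\phi(b)\phi(b)^\top,\qquad M_l(\theta)=\sum\phi(b)\big(d-F(\theta^\top\phi(b))\big).$$
The sums run over earlier bids $b$ at location $l$, with outcomes $d\in\{0,1\}$.

At the true parameter, the residuals are martingale differences, each confined to an interval of length one. Theorem 1 of Abbasi-Yadkori et al. (2011) then states that, with probability at least $1-1/N$, simultaneously at all times,
$$\|M_l(\theta_l)\|_{A_l^{-1}}^2\le\tfrac12\log\big(N\sqrt{\det A_l}\big).$$
Since $\det A_l=O(N^2)$, the right side is at most $r^2$ for a known $r=\Theta(\sqrt{\log N})$.

Call $\theta\in\Theta$ *plausible* for $l$ if $\|M_l(\theta)\|_{A_l^{-1}}\le r$. In each season, select the plausible parameters with the least optimal cost and follow their optimal policy. If there are none, abstain.

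Any season has regret $O(T)$. So the seasons in which a true parameter is implausible contribute $O(1)$ in expectation. Consider any other season. For a plausible $\theta$, put $\xi=\theta-\theta_l$. If $F'\ge c_F>0$, then
$$c_F\big(\|\xi\|_{A_l}^2-\|\xi\|^2\big)\le\xi^\top\big(M_l(\theta_l)-M_l(\theta)\big)\le2r\|\xi\|_{A_l}.$$
Thus $\|\xi\|_{A_l}=O(r)$. The selected curve $\tilde p_l$ therefore satisfies
$$|\tilde p_l(b)-p_l(b)|=O\big(r\|\phi(b)\|_{A_l^{-1}}\big).$$

In any model, reducing one outstanding target by a unit lowers the optimal cost-to-go by some $v\in[0,e^{\max}]$, because either state can imitate the policy of the other. Telescope the selected model's Bellman equation along the true trajectory. The expected season cost minus the selected optimal cost equals
$$\mathbb E\sum_{\text{bids}}\big(p_l(b)-\tilde p_l(b)\big)(b-v).\tag{A-1}$$
The selected optimal cost is at most $\mathrm{OPT}$.

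Fix $l$, and let $\chi_i$ be the sum of $\|\phi(b)\|^2_{A_l^{-1}}$ over the bids at $l$ in season $i$. By Cauchy–Schwarz, this location contributes $O(\min\{T,r\sqrt{T\chi_i}\})$ to the sum in (A-1).

During that season, $\det A_l$ grows by a factor of at least $1+\chi_i$. Hence $\sum_i\log(1+\chi_i)=O(\log N)$. Only $O(\log N)$ seasons have $\chi_i>1$, and the remaining $\chi_i$ sum to $O(\log N)$. The regret is therefore $O(T\log N+r\sqrt{IT\log N})$, as claimed.

For a finite implementation, put parameters and bids on grids of mesh $N^{-2}$, round probabilities to that precision, and enlarge $r$ by a constant. The grid point nearest the truth remains plausible. By the telescoping argument in (A-1), rounding adds $O(1)$ to the total regret. States and values then have polynomially many bits, and a depth-first recursion over the $T$ periods solves the dynamic program in polynomial space. ■

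**Proof of Theorem 4:** We use the recursive stochastic-gradient method of Zhang and Jaillet (2025) and Cetin et al. (2025).

Cut the season at all possible arrival and end times, giving at most $2m+1$ intervals. A *node* is an interval together with the campaign arrivals through its first period. An *action* at location $l$ is an abstention, or a bid on an $\epsilon$-grid paired with a campaign that accepts $l$ in that interval.

Let $x$ assign a distribution over actions to every node and location. Given the campaign arrivals, the mean payments and mean deliveries under $x$ are linear in $x$. Let $f(x)$ be the expected cost when deliveries are replaced by these means. Then $f$ is convex.

Round the bids of an optimal policy to the grid, and average its actions within each node. Jensen's inequality gives $\min f\le\mathrm{OPT}+O(\epsilon T)$.

Conversely, sample actions independently from $x$, discarding excess deliveries. Given the arrivals, the number of wins directed to each campaign has variance at most its mean, and these means sum to at most $T$. The expected cost is therefore at most $f(x)+e^{\max}\sqrt{mT}$.

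Run exponential weights for $R$ iterations at every node and location. In each iteration, sample one continuation of the arrivals from that node. Give abstention the loss zero. Give the action $(b,j)$ the loss
$$p_l(b)\big(b-e_j\mathbb 1\{\text{mean delivery to }j<W_j\}\big),$$
evaluated on that continuation at the current iterate.

These losses are bounded. Weight each one by the node's probability, its length, and $q_l$. The weighted losses form an unbiased subgradient of $f$, and the weights sum to at most $T$.

With $O(m/\epsilon)$ actions and bounded losses, exponential weights has regret $O(\sqrt{R\log(m/\epsilon)})$. By convexity, the average iterate $\bar x$ satisfies $\mathbb E[f(\bar x)]\le\min f+O(\epsilon T)$ for $R=O(\epsilon^{-2}\log(m/\epsilon))$.

Computing one iterate at one node requires the previous iterate only along one sampled path. Evaluate iterates on demand and store them, so that repeated requests agree. The nodes visited in a season then require at most $(2m+2)^{R+1}$ evaluations, which gives the stated operation count. ■
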